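# Three Convergence Regimes for the Graphical Elastic Net Updates in Cluster Fusion Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price, Molstad and Sherwood compute their sparse cluster fusion estimator with a proximal gradient subroutine, GEN-ISTA. For $p\times p$ inputs of bounded spectral norm, their convergence rate is $1-\Theta(p^{-2})$. We show that for all positive tuning parameters no fixed step size improves this rate in the worst case, even in its leading constant, and that their line search does not improve its order. We then confine the spectrum of the input to a given interval. When the lasso parameter is small and the fusion parameter is large, the worst-case asymptotic number of iterations per digit, at the best fixed step size, is of order $1$, $p$ or $p^2$ according as an explicit index $\tau$ satisfies $\tau<1$, $1<\tau<2$ or $\tau>2$. The first threshold holds at every positive level of fusion. In the limit of a small lasso parameter, we also find the optimal lower bound on the smallest eigenvalue of the solution for $\tau\ne1$.

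## 1 Introduction

Discriminant analysis and graphical modeling often call for one precision matrix per class, with some classes resembling each other. Price et al. (2020) estimate the matrices together with a clustering of the classes. Their precision cluster elastic net (PCEN) is computed by blockwise coordinate descent, and each block update has the form

$$
\Omega^*=\arg\min_{\Omega\succ0}\{f(\Omega)+\gamma_1\|\Omega\|_1\},\qquad f(\Omega)=\operatorname{tr}(S\Omega)-\log\det\Omega+\gamma_2\|\Omega\|_F^2. \tag{1}
$$

Here $\|\Omega\|_1=\sum_{i,j}|\Omega_{ij}|$, the lasso parameter is $\gamma_1>0$, and $\gamma_2>0$ comes from the fusion penalty. The input is $S=S_c-2\gamma_2\bar\Omega$, where $S_c$ is the sample covariance matrix of the class being updated and $\bar\Omega$ is the average of the other estimates in its cluster. Thus $S$ is symmetric but may have negative eigenvalues. GEN-ISTA solves (1) by iterating

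$$
\Omega^{(k+1)}=\operatorname{Sft}\big(\Omega^{(k)}-t\nabla f(\Omega^{(k)}),\,t\gamma_1\big), \tag{2}
$$

where $\operatorname{Sft}$ is entrywise soft thresholding.

Analyses of (2) start from eigenvalue bounds for $\Omega^*$. For $\gamma_2=0$, such bounds were given by Banerjee et al. (2008) and Lu (2009), and Rolfs et al. (2012) used them to prove linear convergence. Atchadé et al. (2015) treated the elastic net penalty, for which Kovács et al. (2021) developed coordinate descent algorithms. Chen et al. (2021) studied proximal gradient methods for the joint graphical lasso. Price et al. (2020) allowed indefinite inputs, obtaining bounds $\alpha I\preceq\Omega^*\preceq\beta I$ and a linear rate $\delta$. For fixed tuning parameters and inputs of bounded spectral norm, their constants satisfy

$$
\alpha\sim\frac1{\gamma_1p},\qquad \beta\sim\frac{\gamma_1p}{2\gamma_2},\qquad 1-\delta\sim\frac{4\gamma_2}{(\gamma_1p)^2},\qquad p\to\infty. \tag{3}
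$$

The dimension enters (3) when the norm of a subgradient is bounded by $p$, and these papers do not show whether that loss is necessary. Taylor et al. (2018) found the exact worst-case rate of the proximal gradient method for given smoothness and strong convexity constants. Their examples are quadratics, which leaves open how large the curvature of (1) can be.

In this article, we determine how far (3) can be improved. The bound $\beta$ can be replaced by a constant. In contrast, $\alpha$ and $\delta$ are asymptotically sharp over bounded inputs. When the lasso parameter is small, the dependence on $p$ begins at a sharp threshold in the width of the spectrum of $S$. Past this threshold, $(\Omega^*)^{-1}$ can have an eigenvalue of order $p$. Under strong fusion the solution nevertheless stays sparse up to a second sharp threshold, and the iteration count is of order $p$. Past the second threshold the solution can be dense, and the count is of order $p^2$.

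The large eigenvalue is an instance of the condensation known from the spherical model of Berlin and Kac (1952). The closest graph-theoretic work is that of Csikvári and Szegedy (2018), who found a phase transition for determinant maximization with a common prescribed correlation on the edges of a regular graph. In (1) the graph is selected by the penalty, so the upper bounds must cover all graphs, weights and signs.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $J$ is the matrix of ones. A symmetric matrix $A$ has columns $A_i$, entrywise absolute value $|A|$, and eigenvalues $\rho_1(A)\ge\dots\ge\rho_p(A)$. All proofs are in the Appendix.

## 2 Eigenvalue bounds with cluster fusion penalties

### 2.1 Setting

For $m<M$, let $\mathcal S_p$ be the set of symmetric $p\times p$ matrices with $mI\preceq S\preceq MI$. Define $\omega>0$ by

$$
\omega^{-1}-2\gamma_2\omega=(m+M)/2+\gamma_1,
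$$

so that $\omega I$ solves (1) at the center of $\mathcal S_p$. Set

$$
\gamma=\omega\gamma_1,\qquad h=1+2\gamma_2\omega^2,\qquad \epsilon=\frac{\omega(M-m)}2,\qquad \tau=\frac{\epsilon^2}{4h\gamma}.
$$

Up to a change of units, the family of problems depends only on $(\gamma,h,\tau)$ and $p$.

These parameters have a direct meaning for PCEN. Suppose the other classes in the cluster have unit sample variances, so that $\bar\Omega=I$ at the diagonal initialization. If $\gamma_1+\epsilon<1$, the covariance matrices with $\|S_c-(1-\gamma_1)I\|\le\epsilon$ produce exactly the set $\mathcal S_p$, with $\omega=1$, $\gamma=\gamma_1$ and $h=1+2\gamma_2$.

### 2.2 Optimal bounds

We first remove the dimension from $\beta$.

**Lemma 1.** *For all parameter values, all $p$ and all $S\in\mathcal S_p$,*

$$
\rho_1(\Omega^*)\le\omega\Big(1+\frac{\epsilon+\tau h}{h-1}\Big).
$$

In units of $\omega$, the best possible eigenvalue bounds over $\mathcal S_p$ are

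$$
a_p=\inf_{S\in\mathcal S_p}\rho_p(\Omega^*)/\omega,\qquad b_p=\sup_{S\in\mathcal S_p}\rho_1(\Omega^*)/\omega.
$$

**Theorem 1.** *Fix $h>1$ and $\tau>0$, and let $\gamma\to0$.*

*(a) If $\tau<1$, then $\inf_pa_p\to1-\tau$ and $\sup_pb_p\to1+\tau$.*

*(b) Both $\liminf_{p\to\infty}(\gamma pa_p)^{-1}$ and $\limsup_{p\to\infty}(\gamma pa_p)^{-1}$ tend to $\min\{1,(\tau-1)_+\}$.*

In this limit, the term $\gamma_1p$ in $\alpha^{-1}$ can be replaced by a constant when $\tau<1$. Its correct coefficient is $\tau-1$ when $1<\tau<2$, and it cannot be reduced when $\tau\ge2$.

## 3 Computation

### 3.1 Overview

We measure convergence in a way that favors the algorithm. Let $\delta(S,t)$ be the infimum of those $\delta\in(0,1)$ for which (2) satisfies

$$
\|\Omega^{(k)}-\Omega^*\|_F\le C\delta^k\|\Omega^{(0)}-\Omega^*\|_F\quad\text{for all }k
$$

whenever $\Omega^{(0)}$ is in some neighborhood of $\Omega^*$. Both $C$ and the neighborhood may depend on $S$, $t$ and $\delta$. Set $\delta(S,t)=1$ if there is no such $\delta$, and define

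$$
K_p=\sup_{S\in\mathcal S_p}\ \inf_{t>0}\ \frac1{1-\delta(S,t)}.
$$

This measures the asymptotic number of iterations per digit of accuracy when the step size is tuned to each input.

Let $Z=-\nabla f(\Omega^*)/\gamma_1$ and $\mathcal A=\{(i,j):|Z_{ij}|=1\}$. The set $\mathcal A$ contains the support of $\Omega^*$, and we call $S$ *nondegenerate* if the two coincide. The Hessian of $f$ at $\Omega^*$ is

$$
\mathcal H\Delta=(\Omega^*)^{-1}\Delta(\Omega^*)^{-1}+2\gamma_2\Delta.
$$

Let $\mu$ and $L$ be the smallest and largest eigenvalues of its compression to symmetric matrices supported on $\mathcal A$. The next lemma is an instance of standard local convergence theory; see Liang et al. (2014).

**Lemma 2.** *We have $\inf_t\{1-\delta(S,t)\}^{-1}\le(1+L/\mu)/2$, with equality if $S$ is nondegenerate.*

### 3.2 Convergence analysis of GEN-ISTA

Our main result identifies three regimes. Put $\tau_2(h)=2$ if $h\ge144$, and $\tau_2(h)=2-4/(3h)$ otherwise.

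**Theorem 2.** *Fix $h>1$ and $\tau>0$. For each sufficiently small fixed $\gamma>0$, as $p\to\infty$,*

$$
K_p\asymp\begin{cases}1,&\tau<1,\\ p,&1<\tau<\tau_2(h),\\ p^2,&\tau>2.\end{cases}
$$

*For every $\tau>1$, the order of $K_p$ is at least $p$ and at most $p^2$. The implied constants may depend on $(\gamma,h,\tau)$.*

For $h\ge144$, only the boundary values $\tau=1$ and $\tau=2$ remain. For smaller $h$ the first threshold is still exact, but we have not located the second. The constant 144 has not been optimized.

The upper bounds in Theorem 2 are local. In part of the first regime there is also a global guarantee.

**Theorem 3.** *Let $\chi=(1+h/2)^{1/2}$ and $\vartheta=1/(2\chi+2)$, and suppose*

$$
\frac{\tau}{(1-\vartheta)^2}+\frac{\epsilon}{h(1-\vartheta)}\le1-\frac1\chi .
$$

*For every $p$ and $S\in\mathcal S_p$, iteration (2) with $\Omega^{(0)}=\omega I$ and $t=\omega^2/h$ remains positive definite and at least halves $\|\Omega^{(k)}-\Omega^*\|_F$ at every step.*

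For small $\gamma$, the condition holds if $\tau<(1-1/\chi)(1-\vartheta)^2$. This bound exceeds $1/10$ for all $h$, and increases to the sharp value 1 as $h\to\infty$.

### 3.3 Arbitrary tuning parameters and backtracking

Finally, we drop the restriction that $\gamma$ be small and also consider the line search of Price et al. (2020). At every iteration it tries $t=t_0,t_0\eta,t_0\eta^2,\dots$, and accepts the first positive definite update $\Omega+\Delta$ with

$$
f(\Omega+\Delta)\le f(\Omega)+\operatorname{tr}\{\Delta\nabla f(\Omega)\}+\|\Delta\|_F^2/(2t). \tag{4}
$$

**Theorem 4.** *Fix $\gamma_1,\gamma_2>0$ and $\xi\in(0,1)$. There is $M_0<\infty$ with the following properties.*

*(a) For all large $p$, some input with $\|S\|\le M_0$ satisfies*

$$
\rho_p(\Omega^*)\le\frac{1+\xi}{\gamma_1p},\qquad \delta(S,t)\ge1-(1+\xi)\frac{4\gamma_2}{(\gamma_1p)^2}\quad\text{for every }t>0.
$$

*(b) Fix $t_0,\omega_0>0$ and $\eta\in(0,1)$. For all large $p$, there is an input with $\|S\|\le M_0$ on which backtracking from $\Omega^{(0)}=\omega_0I$ satisfies*

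$$
\liminf_{k\to\infty}\|\Omega^{(k)}-\Omega^*\|_F^{1/k}\ge1-\frac{C_\eta\gamma_2}{(\gamma_1p)^2},
$$

*where $C_\eta$ depends only on $\eta$.*

Part (a) matches the constants for $\alpha$ and $\delta$ in (3). These results concern the stated step size rules. They do not exclude faster convergence by momentum, second-order methods or other variable steps.

## 4 Appendix

In Sections 4.1 and 4.3–4.6 we replace $(\Omega,S,t)$ by $(\Omega/\omega,\omega S,t/\omega^2)$. Then $\omega=1$, $\gamma_1=\gamma$, $2\gamma_2=h-1$, and

$$
S=(2-h-\gamma)I+R,\qquad \|R\|\le\epsilon=2\sqrt{h\tau\gamma}.
$$

In those sections, constants $C$ may depend on $h$, $\tau$ and other fixed parameters, but not on $\gamma$, $p$ or $S$.

### 4.1 Proof of Lemma 1

For $\Omega\succ0$ write $E=\Omega-I$, $\Sigma=\Omega^{-1}$ and $F=E^2\Sigma\succeq0$, so that $\Sigma=I-E+F$. Call a symmetric matrix $Y$ *admissible* if it has zero diagonal, has entries in $[-1,1]$, and equals $\operatorname{sign}(\Omega_{ij})$ at the nonzero off-diagonal entries of $\Omega$. Then $\Omega$ solves (1) if and only if

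$$
R=-hE+F-\gamma Y=\Sigma-I-(h-1)E-\gamma Y \tag{5}
$$

for an admissible $Y$. In that case $Y=Z-I$.

Let $r_i=\sum_{j\ne i}|E_{ij}|$. Multiply (5) by $E$ and use $(E-F)E=F$. The diagonal entries give

$$
\gamma r_i+(h-1)\|E_i\|^2+F_{ii}=-(RE)_{ii}\le\epsilon\|E_i\|. \tag{6}
$$

Consequently,

$$
\|E_i\|\le\frac{\epsilon}{h-1}\le C\sqrt\gamma,\qquad r_i+\frac{F_{ii}}\gamma\le\frac{\tau h}{h-1}, \tag{7}
$$

where the second bound follows by completing the square. Since $\|E\|\le\max_i(r_i+|E_{ii}|)$, the lemma follows. ∎

### 4.2 Proof of Lemma 2

At $\Omega^*$, the matrix being thresholded in (2) is $\Omega^*+t\gamma_1Z$. Its entries outside $\mathcal A$ are strictly below the threshold in modulus. Hence one step from a nearby point gives a nearby matrix supported on $\mathcal A$. Soft thresholding is entrywise 1-Lipschitz, so each later step multiplies the error by at most

$$
\max(|1-tL|,|1-t\mu|)+o(1)
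$$

as the neighborhood shrinks.

If $S$ is nondegenerate, the update is smooth near $\Omega^*$. Its Jacobian at $\Omega^*$ is $P_{\mathcal A}(I-t\mathcal H)$, where $P_{\mathcal A}$ is the coordinate projection. The inequality defining $\delta(S,t)$ bounds the norm of the $k$th power of this Jacobian by $C\delta^k$. Thus $\delta\ge\max(|1-tL|,|1-t\mu|)$.

The minimum of this maximum over $t$ is $(L-\mu)/(L+\mu)$, which gives both claims. ∎

### 4.3 Construction of extremal inputs

**Lemma 3.** *Fix $h>1$ and $\tau>0$. In each case below, for all small $\gamma$ and then all large $p$, there is a nondegenerate $S\in\mathcal S_p$ with $\mu\le h$ and the stated property.*

*(I) If $0<|\theta|<\min(1,\tau)$, then $1-\theta$ is an eigenvalue of $\Omega^*$.*

*(II) If $0<\ell<\min(1,\tau-1)$, then $\|\Sigma\|\ge\{1-o(1)\}\ell\gamma p$ as $p\to\infty$.*

*(III) If $\tau>2$, then $L/p^2$ is bounded away from zero as $p\to\infty$.*

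*Proof.* We construct $\Omega$ and an admissible $Y$, define $R$ by (5), and check that $\|R\|<\epsilon$.

In the three cases, let $(\theta_0,\ell)$ equal $(|\theta|,0)$, $(1,\ell)$ and $(1,1)$, respectively. Thus $\theta_0(1+\ell)<\tau$. Choose a prime

$$
q\sim\frac{h\theta_0}{\gamma(1+\ell)}\qquad(\gamma\to0),
$$

and put $s=\lceil q^{3/4}\rceil$, $d=q+s$ and $\zeta=q^{-2/3}$. Let $N$ be the largest even integer with $n=Nq^2<p$. We build a block of size $n$ and pad it with $\Omega=I$, $Y=0$ and $R=0$. A padded diagonal coordinate gives $\mu\le h$.

In the three cases, let $c$ equal $0$, $\ell\gamma$ and $\gamma/(1+\zeta)^2$. In cases (II) and (III), set $\theta=1-1/(cn)$. Write $\varsigma=\operatorname{sign}\theta$, so that $\varsigma c=c$. All order symbols below refer to $q\to\infty$, uniformly over sufficiently large $N$.

*The graph.* Index a zero-one matrix $A'$ by $\mathbb F_q^2$, with a one at $((a,b),(a',b'))$ when $b+b'=aa'$. This is an affine version of the Erdős–Rényi polarity graph, with loops retained. Its row sums are $q$, and counting common neighbors gives

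$$
(A')^2=qI+J-I_q\otimes J_q.
$$

Hence $A'$ has norm at most $\sqrt q$ on $\mathbf1^\perp$.

By Friedman (2008), for fixed $s\ge3$ and all large even $N$ there is a simple $s$-regular graph on $N$ vertices whose adjacency matrix $A''$ has norm at most $2\sqrt s$ on $\mathbf1^\perp$. Set

$$
A=I_N\otimes A'+A''\otimes I_{q^2},\qquad \Omega=I-\theta A/d\succ0.
$$

The matrix $A$ is zero-one with row sums $d$. An *edge* is a pair $i\ne j$ with $A_{ij}=1$.

Let $P$ be the orthogonal projection onto the span of all vectors $x\otimes\mathbf1$ and $\mathbf1\otimes y$. It commutes with $A$, and $P_{ii}\le2/q^2$. There are three invariant subspaces to consider.

- On $\ker P$, the norm of $A$ is at most $\sqrt q+2\sqrt s=\{1+o(1)\}\sqrt q$, and that of $F$ is $O(1/q)$.
- On $\operatorname{range}(P)\cap\mathbf1^\perp$, the norm of $A$ is at most $d-s/2$, and that of $F$ is at most $2d/s$.
- On $\mathbf1$, the eigenvalue of $F$ is $\theta^2/(1-\theta)=cn+O(1)$.

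Define $B=-hE+F+\varsigma(\gamma+c)A$. It follows that $BP=cJ+T$, where $T=PTP$ and $\|T\|=O(q^{1/4})$. In particular,

$$
|T_{ij}|\le\|T\|\sqrt{P_{ii}P_{jj}}=O(q^{-7/4}).
$$

*The subgradient.* Let $\gamma Y_{ij}$ equal zero on the diagonal, $-\varsigma\gamma$ on edges, and $c+T_{ij}$ elsewhere. Since $\gamma-c$ is at least of order $q^{-5/3}$, we have $|Y_{ij}|<1$ off the edges, and $Y$ is admissible.

The matrix $\Delta=\gamma Y-BP+\varsigma(\gamma+c)A$ equals $-T_{ij}$ on edges, is $O(1/q)$ on the diagonal, and vanishes elsewhere. Its row sums give $\|\Delta\|=O(q^{-3/4})$. By (5), $R=B(I-P)-\Delta$. Therefore

$$
\|R\|\le\{1+o(1)\}\Big\{\frac{h\theta_0}q+\gamma(1+\ell)\Big\}\sqrt q
=\{2+o(1)\}\sqrt{h\gamma\theta_0(1+\ell)}<\epsilon. \tag{8}
$$

As $\Omega\mathbf1=(1-\theta)\mathbf1$, this proves (I) and (II).

*A dense block in case (III).* The graph of $A''$ has an independent set of size $\lfloor N/q^2\rfloor\le N/(s+1)$. Let $\mathcal I$ be its product with one fixed point of $\mathbb F_q^2$, and let $\Pi$ be the coordinate projection onto $\mathcal I$. There are no edges within $\mathcal I$, and

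$$
\|\Pi P\Pi\|\le q^{-2}+|\mathcal I|/N\le2q^{-2},\qquad \|\Pi T\Pi\|=O(q^{-7/4}).
$$

Put $D=I+\zeta\Pi$, and replace $(\Omega,Y)$ by $(D^{-1}\Omega D^{-1},DYD)$. Both $\Omega$ and $\Sigma-\gamma Y$ have norm $O(1)$, so the matrix $R$ defined by (5) changes by $O(\zeta)$.

Reset the edge entries of $Y$ to $-1$. This changes $R$ by $O(\gamma\zeta d)=O(\zeta)$. Next reset the off-diagonal entries of $Y$ in $\mathcal I\times\mathcal I$ to $1$. Since $(1+\zeta)^2c=\gamma$, this changes $R$ by $O(\|\Pi T\Pi\|)$. Every other entry of $\gamma Y$ has modulus at most

$$
\gamma/(1+\zeta)+O(q^{-7/4})<\gamma.
$$

The total change in $R$ is $o(q^{-1/2})$, so (8) persists.

Finally, add a small positive number to the off-diagonal entries of $\Omega$ in $\mathcal I\times\mathcal I$. The input is now nondegenerate, and by continuity $\Omega\succ0$ and $\|R\|<\epsilon$ still hold. Before this perturbation, $\Sigma\succeq cDJD$. We can therefore retain $v^T\Sigma v\ge\gamma|\mathcal I|/2$, where $v=\mathbf1_{\mathcal I}/\sqrt{|\mathcal I|}$. The matrix $vv^T$ is supported on $\mathcal A$, so $L\ge\gamma^2|\mathcal I|^2/4$. Since $|\mathcal I|\sim p/q^4$ as $p\to\infty$, this proves (III). ∎

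### 4.4 Proof of Theorem 1

Cases (I) and (II) of Lemma 3 supply the examples. It remains to prove the matching bounds for all inputs.

*Part (a).* Let $\lambda$ be the spectral norm of $|E|$, so that $\|E\|\le\lambda$. Fix $\lambda_0\in(\tau,1)$. We will show that

$$
\lambda\le\lambda_0\quad\Longrightarrow\quad\lambda\le\tau+o(1), \tag{9}
$$

uniformly in $p$ and $S$. This suffices: the solution is continuous along the segment from $0$ to $R$ and starts at $E=0$, so for small $\gamma$ it cannot reach $\lambda=\lambda_0$.

Let $u$ be the positive unit Perron vector of $B=|E|+\gamma J/p$, and put $U=\operatorname{diag}(u)$. By (7), the row sums and the Perron root of $B$ are at most a constant $r$. For nonnegative vectors $x,y$, Cauchy–Schwarz gives

$$
\sum_{i,j}x_iy_jB_{ij}\sqrt{u_j/u_i}
\le\Big(\sum_{i,j}x_i^2B_{ij}u_j/u_i\Big)^{1/2}\Big(\sum_{i,j}y_j^2B_{ij}\Big)^{1/2}\le r\|x\|\|y\|.
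$$

Set $\nu=\{\log(1/\gamma)\}^{-1/2}$ and $V=U^\nu$. For $w>0$ and $\nu\le1/2$, convexity in $\nu$ gives $|w^\nu-1|\le2\nu(w^{1/2}+w^{-1/2})$. Hence

$$
\|VEV^{-1}-E\|\le4r\nu.
$$

The function

$$
\psi(x)=\Big\{\frac{h-1+(1+x)^{-1}}h\Big\}^{1/2}
$$

is analytic in the unit disc and is at least $2^{-1/2}$ on $(-1,1)$. Put $W=\psi(E)$ and $\widetilde W=VWV^{-1}=\psi(VEV^{-1})$. Since $\|E\|\le\lambda_0<1$, the power series gives $\|\widetilde W-W\|\le C\nu$. As $W$ is symmetric and bounded below,

$$
z^T\widetilde W^2z\ge(1-C\nu)\|\widetilde Wz\|^2\quad\text{for all }z. \tag{10}
$$

Write $G=WE$ and $H=E-G$. Equation (5) reads $R+hW^2E+\gamma Y=0$. Take the inner product of its $i$th column with $V^2E_i$, and apply (10) with $z=VE_i$. This gives

$$
\begin{aligned}
\gamma\sum_{j\ne i}u_j^{2\nu}|E_{ij}|
&\le\|VR_i\|\|VG_i\|-h(1-C\nu)\|VG_i\|^2-(HV^2R)_{ii}\\
&\le\frac{\|VR_i\|^2}{4h(1-C\nu)}-(HV^2R)_{ii}.
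\end{aligned}
$$

Multiply by $u_i^{2-2\nu}$ and sum over $i$. By symmetry and the arithmetic–geometric mean inequality, the left side is at least

$$
\gamma\sum_{i\ne j}u_iu_j|E_{ij}|\ge\gamma(\lambda-C\sqrt\gamma).
$$

The weighted form of the same inequality gives $\sum_{i,j}u_i^{2-2\nu}u_j^{2\nu}R_{ij}^2\le\epsilon^2$. Thus

$$
\lambda\le\frac\tau{1-C\nu}+C\sqrt\gamma+\frac{|\varphi(\nu)|}\gamma,\qquad \varphi(z)=\operatorname{tr}(U^{2-2z}HU^{2z}R).
$$

On $[-\lambda_0,\lambda_0]$ we have $0\le x\{1-\psi(x)\}\le Cx^2$. So $H\succeq0$, and (7) gives $H_{ii}\le C\gamma$ and $\|H_i\|\le C\sqrt\gamma$. On the line $\operatorname{Re}z=0$,

$$
|\varphi(z)|\le\sum_iu_i^2\|H_i\|\|R_i\|\le C\epsilon\sqrt\gamma.
$$

On the line $\operatorname{Re}z=1/2$, since imaginary powers of $U$ are unitary,

$$
|\varphi(z)|\le\epsilon\operatorname{tr}(UHU)\le C\epsilon\gamma.
$$

The three-lines theorem yields $|\varphi(\nu)|\le C\epsilon\gamma^{1/2+\nu}\le C\gamma^{1+\nu}$. Both $\nu$ and $\gamma^\nu$ tend to zero, which proves (9).

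*Part (b).* Write $\|\Sigma\|=\ell\gamma p$. Equations (5) and (7) give $\ell\le1+C/(\gamma p)$.

For the other bound, fix $\ell_0>0$ and suppose $\ell\ge\ell_0$. Let $u$ be a unit top eigenvector of $\Sigma$. Its eigenvalue $x$ under $E$ tends to $-1$ as $p\to\infty$. Since $F\succeq x^2\ell\gamma p\,uu^T$, (7) gives $u_i^2\le C/(\ell_0p)$.

Put $\zeta=\gamma^{1/4}$. Split $E=E'+E''$ spectrally, with $E'$ carrying the eigenvalues of modulus at most $\zeta$. Then

$$
(h-1)E^2+F\succeq(h-\zeta)(E')^2+x^2\ell\gamma p\,uu^T.
$$

The trace norm of $E''$ is at most $\|E\|_F^2/\zeta\le C\gamma p/\zeta$. Complete the square in $\|E'_i\|$ in the identity (6), and average with weights $u_i^2$. We obtain

$$
\gamma\sum_iu_i^2r_i+x^2\ell\gamma p\sum_iu_i^4\le\frac{\epsilon^2}{4(h-\zeta)}+\frac{C\epsilon\gamma}{\ell_0\zeta}.
$$

Here $\sum_iu_i^2r_i\ge|u^TEu|-C\sqrt\gamma=|x|-C\sqrt\gamma$, and $p\sum_iu_i^4\ge1$. Letting $p\to\infty$ and then $\gamma\to0$ gives $1+\ell\le\tau+o(1)$. Since $\ell_0$ is arbitrary, the result follows. ∎

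### 4.5 Proof of Theorem 2

The middle regime requires showing that $\mathcal A$ has only $O(p)$ elements. For $\zeta\in(0,1)$, let $Q$ be the spectral part of $\Sigma$ belonging to the eigenvalues of $\Omega^*$ that are at most $\zeta$.

**Lemma 4.** *If $\tau<\tau_2(h)$, there is $\zeta>0$ such that $\max_iQ_{ii}\le(1-\zeta)\gamma$ for all small $\gamma$, all $p$ and all $S\in\mathcal S_p$.*

*Proof.* Suppose that $\sigma=\max_iQ_{ii}>(1-\zeta)\gamma$. Choose vectors $v_i$ with $Q_{ij}=\sigma v_i^Tv_j$, and define

$$
z_i=1-\|v_i\|^2,\qquad \phi_{ij}=\|v_i+\operatorname{sign}(E_{ij})v_j\|^2,\qquad \Phi_i=\sum_j|E_{ij}|\phi_{ij}.
$$

All $z_i$ lie in $[0,1]$, and at least one is zero. Let $\bar r_i=r_i+|E_{ii}|$, which is at most $r_i+\zeta$ for small $\gamma$. Expanding $\phi_{ij}$ and using $EQ\preceq-(1-\zeta)Q$ gives

$$
\Phi_i+(|E|z)_i\le2(\bar r_i-1)+2z_i+2\zeta. \tag{11}
$$

*First suppose $\tau<2-4/(3h)$.* Let $b=\|\Omega^*\|$. Since $F\succeq E^2/b$, (6) gives

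$$
(b-1)(h-1+1/b)\le\tau h+C\sqrt\gamma.
$$

The left side increases with $b$ and equals $2h-4/3$ at $b=3$. Hence $b\le3$ for small $\gamma$. It follows, eigenvalue by eigenvalue, that $F\succeq E^2/3+(1-\zeta)^3Q$.

At an index with $z_i=0$, (11) gives $r_i\ge1-2\zeta$. Then (6) yields $2-6\zeta\le\tau h/(h-2/3)$. The right side is less than 2, so this is impossible for small $\zeta$.

*Now suppose $h\ge144$ and $\tau<2$.* By (7), for small $\gamma$ we have $\bar r_i\le3$, and the entries of $G=\gamma Y-F$ have modulus at most $4\gamma$. Fix $i$ and put $e=E_i-G_i/h$. From (5),

$$
\epsilon^2\ge\|hE_i+G_i\|^2=h^2\|e\|^2+4h\{\gamma r_i-(EF)_{ii}\}.
$$

Also $-EF=-E^3+E^4\Sigma\succeq-E^3+(1-\zeta)^4Q$. Therefore

$$
\gamma r_i+\gamma(1-z_i-5\zeta)+\frac h4\|e\|^2\le\tau\gamma+(E^3)_{ii}. \tag{12}
$$

We bound the positive terms of $(E^3)_{ii}=\sum_{j,l}E_{ij}E_{jl}E_{li}$. For such a term, $2v_i$ is a signed sum of the three vectors defining $\phi_{ij}$, $\phi_{jl}$ and $\phi_{li}$. Hence

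$$
1\le z_i+\tfrac34(\phi_{ij}+\phi_{jl}+\phi_{li}). \tag{13}
$$

Moreover, $|E_{ij}|>8\gamma/h$ implies $|E_{ij}|\le2|e_j|$, so

$$
|E_{ij}E_{il}|\le\frac{8\gamma}h\min(|E_{ij}|,|E_{il}|)+4(e_j^2+e_l^2).
$$

Multiply the first term on the right by the right side of (13), and sum against $|E_{jl}|$. The row sums of $|E|$ are at most 3, so

$$
(E^3)_{ii}\le\frac\gamma h\{72z_i+36\Phi_i+6(|E|\Phi)_i\}+24\|e\|^2.
$$

Since $h\ge144$, substitution in (12) gives

$$
\bar r_i-1\le\tau-2+6\zeta+\tfrac32z_i+\tfrac14\Phi_i+\tfrac1{24}(|E|\Phi)_i.
$$

Choose $7\zeta<2-\tau$. Combining the last display with (11), we find that for every $i$,

$$
\tfrac12(\Phi_i-10z_i)<\tfrac1{12}(|E|\Phi)_i-(|E|z)_i\le\tfrac1{12}\{|E|(\Phi-10z)\}_i.
$$

The number $X=\max_i(\Phi_i-10z_i)$ is nonnegative, because some $z_i$ is zero. At a maximizing index we obtain $X/2<X/4$, a contradiction. ∎

*Proof of Theorem 2.* Always $\mu\ge h-1$ and $L\le\|\Sigma\|^2+h-1$. By Lemma 2 and $\|\Sigma\|\le\gamma p+C$, we have $K_p=O(p^2)$. For $\tau<1$, Theorem 1(a) gives $K_p=O(1)$, while $K_p\ge1$ by definition.

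The identity matrix is supported on $\mathcal A$, so $L\ge\operatorname{tr}(\Sigma^2)/p$. Lemmas 2 and 3(II) therefore give a lower bound of order $p$ for $\tau>1$. Lemma 3(III) gives order $p^2$ for $\tau>2$.

Finally, let $\tau<\tau_2(h)$. By (5),

$$
\gamma Y-Q=(\Sigma-Q)-I-R-(h-1)E
$$

has norm at most $C$, since $\|\Sigma-Q\|\le1/\zeta$. By Lemma 4 and $Q\succeq0$, its off-diagonal entries in $\mathcal A$ have modulus at least $\zeta\gamma$. Thus $|\mathcal A|\le Cp/\gamma^2$. Bounding the norm of a principal submatrix of $\Sigma\otimes\Sigma$ by its trace gives

$$
L\le h-1+|\mathcal A|\max_i\Sigma_{ii}^2\le Cp/\gamma^2,
$$

where $\Sigma_{ii}=1-E_{ii}+F_{ii}$ is bounded by (7). Lemma 2 completes the proof. ∎

### 4.6 Proof of Theorem 3

Put $r=1-1/\chi$ and $y=\epsilon/\{h(1-\vartheta)\}$, and note that $r/(1-r)=h\vartheta$. Consider the compact convex set of symmetric matrices $I+E$ with

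$$
\|E_i\|\le y,\qquad \sum_j|E_{ij}|\le r\quad\text{for all }i.
$$

It contains $I$, and its members are positive definite. On this set $\|F_i\|\le\|E\Sigma\|\,y\le h\vartheta y$, so $\|(F-R)_i\|\le hy$.

With $t=1/h$, the next value of $E$ has diagonal entries $(F-R)_{ii}/h$ and off-diagonal entries $\operatorname{Sft}(F-R,\gamma)_{ij}/h$. Its columns have norm at most $y$. Since $(|x|-\gamma)_+\le x^2/(4\gamma)$, its absolute row sums are at most

$$
y+\frac{hy^2}{4\gamma}=y+\frac\tau{(1-\vartheta)^2}\le r.
$$

The set is therefore invariant.

As in Rolfs et al. (2012), we now bound the Jacobian of the gradient step. It equals $(I-\Sigma\otimes\Sigma)/h$ and has norm at most $\{(1-r)^{-2}-1\}/h=1/2$. Soft thresholding is nonexpansive, so the update is a contraction with constant $1/2$ on the set. Its fixed point satisfies the optimality conditions and is $\Omega^*$. ∎

### 4.7 Proof of Theorem 4

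We return to the original units. For each large prime $q\equiv1\pmod{20}$, Lubotzky et al. (1988) construct a simple 6-regular Cayley graph on $n=q(q^2-1)/2$ vertices whose adjacency matrix $A$ has norm at most $2\sqrt5$ on $\mathbf1^\perp$. By the prime number theorem for arithmetic progressions, ratios of consecutive available sizes $n$ tend to 1.

For $\sigma\in[0,1]$, let $x^*>0$ solve

$$
1/x^*-2\gamma_2x^*=\sigma+\gamma_1(n-12), \tag{14}
$$

so that $x^*\sim1/(\gamma_1n)$. The matrix

$$
\Omega'=5I-A+(1+x^*)J/n
$$

has eigenvalue $x^*$ on $\mathbf1$ and eigenvalues in $[1/2,10]$ on $\mathbf1^\perp$. For large $n$ all its entries are nonzero, with sign matrix $J-2A$. It therefore solves (1) for the input

$$
S'=\sigma J/n+(I-J/n)\{(5I-A)^{-1}-2\gamma_2(5I-A)+2\gamma_1A\},
$$

whose norm is bounded independently of $n$.

For $p>n$ take $S=S'\oplus\sigma'I_{p-n}$, which has solution $\Omega'\oplus y^*I$. Choose $\sigma'$ in a fixed unit interval of sufficiently negative numbers, so that $y^*\ge1$ and $(y^*)^{-2}\le\xi\gamma_2$. This determines $M_0$. The input is nondegenerate, and

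$$
L=2\gamma_2+(x^*)^{-2}\sim\gamma_1^2n^2,\qquad \mu\le(2+\xi)\gamma_2.
$$

*Part (a).* Take $n\sim p$. Lemma 2 gives $1-\delta(S,t)\le2\mu/L$ for every $t$, and both claims follow.

*Part (b).* The line search will zigzag, in the manner studied for steepest descent by Akaike (1959). We first choose the input to exclude exceptional cancellations.

Choose an available $n\in[\eta p,p)$ and an integer $j$ such that $t_0\gamma_1^2n^2\eta^{j+1/2}\to1$ as $p\to\infty$. This is possible because the target sizes for successive $j$ have ratio $\eta^{-1/2}$. For large $p$, every trial step $t=t_0\eta^i$ and every $L'$ sufficiently close to $L$ then satisfy

$$
|1-tL'|\ge c_0:=(1-\sqrt\eta)/2. \tag{15}
$$

The iterates have the form $W_k\oplus y_kI$. Each $W_k$ is invariant under the automorphisms of the graph, which act transitively, so $W_k\mathbf1=x_k\mathbf1$ for a scalar $x_k$.

Choose each of $\sigma,\sigma'$ transcendental over $\mathbb K=\mathbb Q(\gamma_1,\gamma_2,t_0,\eta,\omega_0)$. Each entry produced by an update is obtained by field operations, so $x_k\in\mathbb K(\sigma)$. The quadratic equation (14) has discriminant $\{\sigma+\gamma_1(n-12)\}^2+8\gamma_2$, which is not a square in $\mathbb K(\sigma)$. Hence $x_k\ne x^*$ for all $k$. The same argument gives $y_k\ne y^*$.

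The iterates converge to $\Omega^*$. Indeed, by (4) each step decreases the objective by at least $\|\Delta\|_F^2/(2t)$. The sublevel sets are compact subsets of the positive definite cone, so accepted steps are bounded below. Every limit point is therefore a fixed point of the update.

Consequently, for large $k$ all trial points have the sign pattern of $\Omega^*$ and are arbitrarily close to it. The update is then gradient descent on $f(\Omega)+\gamma_1\operatorname{tr}(Z\Omega)$. This function separates into a function of $x_k$ and a function of the restriction of $\Omega$ to the orthogonal complement of $(\mathbf1,0)$. The second derivative of the first tends to $L$. The Hessian of the second lies between $0$ and $C_0=2\gamma_2+5$.

Let $g_k$ and $G_k$ be the two gradients. Neither vanishes, so $w_k=|g_k|/\|G_k\|_F$ is positive and finite. Writing $s_k$ for the accepted step, we have

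$$
g_{k+1}=(1-s_kL_k)g_k,\quad L_k\to L,\qquad \|G_{k+1}\|_F\le\max(1,C_0s_k)\|G_k\|_F. \tag{16}
$$

By Taylor's theorem, (4) is equivalent to $t(L'w_k^2+L'')\le1+w_k^2$ for some $L'\in[L/2,2L]$ and $L''\in[0,C_0]$. Hence

$$
\min\Big\{t_0,\frac\eta{2Lw_k^2+C_0}\Big\}\le s_k\le\frac{2(1+w_k^{-2})}L. \tag{17}
$$

Put $w_*=(\eta/40)^{1/2}$ and take $p$ large.

- If $w_k\le w_*$, then (17) gives $s_k\ge10/L$, and (16) gives $w_{k+1}\ge2w_k$.
- If $w_k>w_*$, then (17) gives $s_k\le1/C_0$, and (15) and (16) give $w_{k+1}\ge c_0w_k$.

Thus eventually $w_k\ge c_0w_*$. By (17), all later steps satisfy $s_k\le C'_\eta/L$, where $C'_\eta$ depends only on $\eta$.

The curvature in a padded diagonal coordinate tends to $2\gamma_2+(y^*)^{-2}<3\gamma_2$. Therefore, for all large $k$,

$$
|y_{k+1}-y^*|\ge\Big(1-\frac{3\gamma_2C'_\eta}L\Big)|y_k-y^*|.
$$

Since $y_k\ne y^*$ and $L\ge\gamma_1^2\eta^2p^2/2$, the result follows. ∎
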